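\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}

\title{A Short Proof of the Generalization Bound for\\ Offline Active Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Wu and Yuan that bounds the error of recovering a graph signal from noisy labels on sequentially sampled nodes. We give a short, self-contained proof based on two observations. Shifting the barrier potential by a constant lets one line of algebra control both barriers. With a suitable step parameter, the expected total step of the sampler is close to its largest possible value, so Markov's inequality replaces the usual stopping-time analysis. The resulting bound has an explicit constant and no higher-order terms. Like the original proof, ours treats the sampler that weights a node by the inverse of its selection probability. We show that the theorem is false for the uncorrected greedy rule in the printed pseudocode whenever two or more candidates are drawn.
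\end{abstract}

\section{Introduction}

When the labels on a network are costly, one would like to choose a few nodes in advance and predict the remaining labels from theirs. Wu and Yuan \cite{WY} do this by weighted least squares in an $r$-dimensional space of smoothed covariates. Their main result \cite[Theorem 4.2]{WY} says that $\B$ queries give an excess error of relative order $r/\B$. In particular, the logarithmic oversampling that independent sampling requires is not needed.

The method comes from spectral sparsification. Batson, Spielman and Srivastava \cite{BSS} keep the spectrum of a growing matrix between two moving barriers by means of a potential function. Lee and Sun \cite{LS} randomize this process and control the potential in expectation. Chen and Price \cite{CP} apply the randomized process to regression, and the proof in \cite{WY} adapts theirs. Dolbeault and Chkifa \cite{DC} obtain sharper regression bounds for different samplers, which have one barrier and a fixed number of rounds.

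Two steps account for most of the work in these arguments. First, the lower barrier moves towards the spectrum, so an update that is small relative to the old gap is less small relative to the new one. This is handled by a Cauchy--Schwarz inequality between traces of resolvents \cite{BSS,DC,CDKU}, or by choosing increments that leave extra room \cite{LS,DC}. Second, the analyses in \cite{CP,WY} stop when the distance between the barriers doubles. They must then estimate the stopping time, the overshoot, the ratio of the barriers and the normalization of the weights.

Our proof removes both steps. For the first, we evaluate the potential with each barrier moved outwards by a constant. This is done only in the analysis, and it reduces the decrease of the potential to two scalar inequalities for $1/x$. For the second, we set the step parameter to $4r/\B$. The average step size is then never much more than $1$, and its expectation is not much less than $1$. It is therefore rarely small, and the lower barrier ends at height proportional to $\B$.

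We have not seen these two devices elsewhere. The other ingredients are known. The calculation that the shift makes possible is a matrix form of the expected-potential argument of \cite{LS}. Vaughn \cite[Section 3.2]{V} also bounds expected inverse gaps in the semidefinite order, for a signing process. The second-moment estimate for the regression error is that of \cite{CP}. We prove everything that we use.

\section{Preliminaries}

Let $U_1,\dots,U_n$ be orthonormal eigenvectors of the normalized Laplacian of a graph on $n$ nodes, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Write $\U_d=(U_1,\dots,U_d)$, and let $\X\in\mathbb{R}^{n\times p}$ hold the node covariates. Norms are Euclidean, and $\preceq$ is the semidefinite order.

\subsection{Graph signal space}

Fix a frequency $\omega$ and let $d$ be the number of eigenvalues that are at most $\omega$. The space $\mathbf{H}_\omega$ is the column space of $\U_d\U_d^T\X$. Its dimension is $r=\operatorname{rank}(\U_d^T\X)\ge1$, denoted $r_d$ in \cite{WY}. Let the columns of $\tilde\X\in\mathbb{R}^{n\times r}$ be an orthonormal basis of $\mathbf{H}_\omega$, and let $v_i^T$ be the $i$th row of $\tilde\X$. Then $\sum_i v_iv_i^T=I$, and $\Pi=\tilde\X\tilde\X^T$ is the projection onto $\mathbf{H}_\omega$. The approximation error of a signal $\f\in\mathbb{R}^n$ is
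\[
b=\|\f-\Pi\f\|^2 .
\]

\subsection{Signal recovery from queried nodes}

An offline sampler chooses nodes $i_0,\dots,i_{\B-1}$ and positive weights $w_0,\dots,w_{\B-1}$, independently of the response vector $Y\in\mathbb{R}^n$. The budget satisfies $\B\le n$. A node may be chosen repeatedly, but it has only one label. The estimator is
\begin{equation}\label{ls}
\hat\f=\tilde\X\hat\beta,\qquad
\hat\beta=\argmin_\beta\sum_{j<\B}w_j\big(Y_{i_j}-v_{i_j}^T\beta\big)^2 .
\end{equation}
In \cite{WY} the weights of repeated nodes are merged and all weights are divided by a common constant. Neither operation changes $\hat\f$.

\section{Biased Sequential Sampling}

This section recalls the sampler and isolates the property of its selection rule that the proof needs.

\subsection{Representative sampling}

The parameters are $\epsilon>0$ and $\mu\ge1$, with $\gamma=\mu\epsilon<1$. Start from $C_0=0$ and $u_0=-l_0=2r/\epsilon$. In round $j=0,\dots,\B-1$, put
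\[
M_j=(u_jI-C_j)^{-1}+(C_j-l_jI)^{-1},\quad
\Phi_j=\Tr M_j,\quad
p_j(i)=\frac{v_i^TM_jv_i}{\Phi_j},\quad
h_j=\frac{\epsilon}{\Phi_j}.
\]
Draw $m$ independent candidates from $p_j$ and keep one of them, $i_j$. Let $q_j(i)$ be the probability that $i_j=i$, given the earlier rounds. Set $w_j=h_j/q_j(i_j)$ and update
\[
C_{j+1}=C_j+w_jv_{i_j}v_{i_j}^T,\qquad
u_{j+1}=u_j+\frac{h_j}{1-\gamma},\qquad
l_{j+1}=l_j+\frac{h_j}{1+\gamma}.
\]

\subsection{Informative selection}\label{sec:rule}

We allow any rule for keeping a candidate such that
\begin{equation}\label{dom}
q_j(i)\ge p_j(i)/\mu\qquad\text{for all } i,j .
\end{equation}
For $m=\mu=1$, the sampler is exactly Algorithm 1 of \cite{WY}.

For $m\ge2$, the proof in \cite[Appendix A.3]{WY} analyzes the following rule. For a fixed $\eta>0$, it keeps the candidate with the highest informativeness score with probability $1-\eta$, and each other candidate with probability $\eta/(m-1)$. It weights by the inverse selection probability, as above, and takes $\mu=m/\eta$, so that our $\gamma$ is its $\epsilon'$. That proof uses that every candidate is kept with probability at least $\eta/m$. Summing over the $m$ candidates then gives $q_j(i)\ge\eta\,p_j(i)$. Thus \eqref{dom} holds for $\mu=m/\eta$, whatever the score is. If $\eta\ge1/m$, it also holds for $\mu=m$, which gives the barrier increments of the printed Algorithm~1.

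\section{Theoretical Analysis}

We first state the generalization bound and then compare it with the statement in \cite{WY}. The assumptions are theirs. The inequality $\omega\le\omega_0$ is imposed at the start of their proof.

\medskip
\noindent\textbf{Assumption 1 } The signal $\f$ belongs to $\mathbf{H}_{\omega_0}$ for some $\omega_0\ge\omega$.

\smallskip
\noindent\textbf{Assumption 2 } We have $Y=\f+\xi$, where the entries of $\xi$ are independent, with mean zero and variance at most $\sigma^2$.

\begin{theorem}\label{main}
Suppose that Assumption 2 and \eqref{dom} hold, and take $\epsilon=4r/\B$. Let $t>2\mu$ and $\B\ge16rt$. With probability greater than $1-2\mu/t$ over the queries, the estimator \eqref{ls} is unique and
\begin{equation}\label{bound}
\E_Y\|\hat\f-\f\|^2\le 4000\,\frac{rt}{\B}\,(n\sigma^2+b)+b .
\end{equation}
Under Assumption 1, $b=\sum_{i>d}\langle\f,U_i\rangle^2$.
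\end{theorem}

Theorem 4.2 of \cite{WY} asserts that, for $t>2m$ and with probability greater than $1-2m/t$,
\begin{equation}\label{orig}
\E_Y\|\hat\f-\f\|^2\le
\mathcal{O}\Big(\frac{rt}{\B}+2\Big(\frac{rt}{\B}\Big)^{3/2}+\Big(\frac{rt}{\B}\Big)^2\Big)(n\sigma^2+b)+b .
\end{equation}
For $\mu=m$, this follows at once from \eqref{bound}. For $\mu=m/\eta$, apply Theorem \ref{main} with $t/\eta$ in place of $t$. This gives \eqref{orig} with the stated probability and constant $4000/\eta$, for all $\B\ge16rt/\eta$. In both cases the first term in the $\mathcal{O}(\cdot)$ suffices.

The lower bound on the budget is implicit in \cite{WY}. The proof there chooses $\epsilon$ so that $\gamma^2=rt/(\eta\B)$, and its estimate $(u-l)/u\le4\gamma$ makes the lower barrier positive only when $\B>16rt/\eta$. Some such restriction is unavoidable. With positive probability every round returns the same node, and for $r\ge2$ the minimizers in \eqref{ls} are then unbounded. Hence $t$ cannot tend to infinity with $\B$ fixed.

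Two further points in the printed statement need care. Its Algorithm 1 always keeps the highest-scoring candidate and uses the weight $h_j/p_j(i_j)$, which is not the rule analyzed in its proof. The statement also leaves $\epsilon$ unspecified. The original proof chooses it as a function of $\B$ and $t$, while our smaller choice serves all $t$ at once. The next result shows that the selection rule has to be corrected and that $\epsilon$ has to be tuned.

\begin{proposition}\label{counter}
Run Algorithm 1 of \cite{WY} as printed, with the informativeness score given by its equation (8). Then \eqref{orig} fails
\begin{enumerate}
\item[(a)] for each $m\ge2$, however $\epsilon\in(0,1/m)$ is chosen;
\item[(b)] for $m=1$, if $\epsilon$ is held fixed as $\B$ grows.
\end{enumerate}
Both failures occur with $r=1$, $\sigma=0$, $t=10m$ and $n=20\B$, for all large $\B$.
\end{proposition}

Both results are proved in the appendix. The proof of Theorem \ref{main} does not use Proposition \ref{counter}.

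\section{Conclusion}

The generalization bound for biased sequential sampling follows from scalar inequalities for $1/x$, a second-moment calculation and two uses of Markov's inequality. The graph enters only through the space $\mathbf{H}_\omega$, and the informativeness score only through \eqref{dom}. The same guarantee therefore holds for any other score. We have not tried to optimize the constant in \eqref{bound}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

\textit{Proof}: Write $\E$ for expectation over the queries, and $\E_j$ for the same expectation given the rounds before round $j$. By \eqref{dom}, $q_j(i)>0$ whenever $v_i\ne0$. Since $w_j=h_j/q_j(i_j)$, every function $F$ that vanishes at the nodes with $v_i=0$ satisfies
\begin{equation}\label{unb}
\E_j\big[w_jF(i_j)\big]=h_j\sum_iF(i).
\end{equation}
The hypotheses give $\gamma=4\mu r/\B\le\mu/(4t)<1/8$. We deduce the theorem from the following lemma, which is proved afterwards.

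\begin{lemma}\label{lem}
The sampler is well defined, and every round satisfies $h_j\le4/3$ and $w_j\|v_{i_j}\|^2\le\gamma\B/3$. With probability at least $1-15\gamma/2$, we have $C_\B\succeq(\B/11)I$.
\end{lemma}

Fix $Y$, and put $e=Y-\Pi Y$ and $z=\sum_jw_je_{i_j}v_{i_j}$. When $C_\B$ is invertible, the normal equations give
\[
\hat\f=\Pi\f+\Pi\xi+\tilde\X C_\B^{-1}z .
\]
By \eqref{unb}, the $j$th summand of $z$ has conditional mean $h_j\tilde\X^Te=0$. The cross terms in $\E\|z\|^2$ therefore vanish, and
\[
\E\|z\|^2\le\frac{\gamma\B}{3}\sum_{j<\B}\E\big[w_je_{i_j}^2\big]
\le\frac{\gamma\B}{3}\cdot\frac{4\B}{3}\,\|e\|^2\le2\mu r\B\,\|e\|^2 .
\]
Now average over $Y$, using $\E_Y\|e\|^2\le N:=n\sigma^2+b$. By Markov's inequality, $\E_Y\|z\|^2\le16rt\B N$ except with probability less than $\mu/(8t)$. The event in Lemma \ref{lem} fails with probability at most $15\mu/(8t)$. So both events hold with probability greater than $1-2\mu/t$. Since $\f-\Pi\f$ is orthogonal to $\mathbf{H}_\omega$ and $\E_Y\|\Pi\xi\|^2\le r\sigma^2$, we then have
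\[
\E_Y\|\hat\f-\f\|^2\le b+2r\sigma^2+2\Big(\frac{11}{\B}\Big)^2\cdot16rt\B N\le b+4000\,\frac{rt}{\B}\,N .
\]
The last step uses $\B\le n$ and $t>2$. This is \eqref{bound}.

Under Assumption 1, $\f=\U_{d_0}\U_{d_0}^T\X\beta$ for some $\beta$ and some $d_0\ge d$. Then $\U_d\U_d^T\f=\U_d\U_d^T\X\beta$ lies in $\mathbf{H}_\omega\subseteq\operatorname{Span}(\U_d)$, so it equals $\Pi\f$. This gives the formula for $b$.\hfill$\square$

\bigskip
\noindent\textit{Proof of Lemma \ref{lem}}: Put $W_j=w_jv_{i_j}v_{i_j}^T$, and denote the two gaps by $P_j^+=C_j-l_jI$ and $P_j^-=u_jI-C_j$. For either sign $s=\pm1$,
\[
P_0^s=\frac{\B}{2}I,\qquad
P_{j+1}^s=P_j^s+sW_j-\delta_j^sI,\qquad\text{where }\ \delta_j^s=\frac{sh_j}{1+s\gamma}.
\]

\noindent\textbf{Step 1: the steps are never much larger than 1.}
Suppose that $P_j^+$ and $P_j^-$ are positive definite. By \eqref{dom},
\[
w_j\,v_{i_j}^TM_jv_{i_j}=\epsilon\,p_j(i_j)/q_j(i_j)\le\gamma .
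\]
Together with $M_j\succeq(P_j^s)^{-1}$ and \eqref{unb}, this gives
\begin{equation}\label{small}
0\preceq W_j\preceq\gamma P_j^s,\qquad h_jI=\E_jW_j\preceq\gamma P_j^s .
\end{equation}
Hence $P_{j+1}^s\succeq(1-\gamma)P_j^s\succ0$, and by induction the sampler is well defined.

Let $g_j=u_j-l_j$. Since $1/x+1/(g_j-x)\ge4/g_j$ for $0<x<g_j$, we have $M_j\succeq(4/g_j)I$. Thus $h_j\le g_j/\B$ and $w_j\|v_{i_j}\|^2\le\gamma g_j/4$. Also $g_0=\B$ and $g_{j+1}=g_j+2\gamma h_j/(1-\gamma^2)\le\big(1+\frac{128\gamma}{63\B}\big)g_j$. Therefore
\begin{equation}\label{upper}
h_j\le\frac{g_j}{\B}\le\exp\Big(\frac{128}{63}\cdot\frac{\gamma j}{\B}\Big)\le1+\frac73\cdot\frac{\gamma j}{\B}<\frac43 .
\end{equation}
The third inequality holds by convexity, because $\gamma j/\B\le1/8$ and $\exp(16/63)<31/24$. This proves the first sentence of the lemma.

\medskip
\noindent\textbf{Step 2: on average, the steps are not much smaller than 1.}
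Let $c=4/3$. Fix $j$ and $s$, and write $\delta=\delta_j^s$ and $Q=P_j^s+(c-\delta)I$. By \eqref{upper} we have $\delta\le c$, so \eqref{small} gives $W_j\preceq\gamma Q$. This is the purpose of the shift by $c$. We use the scalar inequalities
\[
\frac1{1+sx}\le1-\frac{sx}{1+s\gamma}\quad(0\le x\le\gamma),
\qquad
\frac1y-\frac{\delta}{y^2}\le\frac1{y+\delta}\quad(y>0,\ y+\delta>0).
\]
Apply the first to the eigenvalues of $Q^{-1/2}W_jQ^{-1/2}$, conjugate by $Q^{-1/2}$, and use $\E_jW_j=h_jI$. Then apply the second to the eigenvalues of $Q$. The result is
\[
\E_j(P_{j+1}^s+cI)^{-1}=\E_j(Q+sW_j)^{-1}\preceq Q^{-1}-\delta Q^{-2}\preceq(Q+\delta I)^{-1}=(P_j^s+cI)^{-1}.
\]
So the shifted potential $\Psi_j=\sum_s\Tr(P_j^s+cI)^{-1}$ satisfies $\E\Psi_j\le\Psi_0\le4r/\B=\epsilon$. Summing over the $2r$ eigenvalues $x$ of $P_j^+$ and $P_j^-$ gives
\[
\Phi_j-\Psi_j=\sum_x\frac{c}{x(x+c)}\le c\,\Phi_j\Psi_j,
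\qquad\text{that is,}\qquad
\frac1{\Phi_j}\ge\frac1{\Psi_j}-c .
\]
By Jensen's inequality and $\epsilon\le\gamma$,
\begin{equation}\label{lower}
\E h_j\ge\frac{\epsilon}{\E\Psi_j}-c\epsilon\ge1-\frac43\gamma .
\end{equation}

\noindent\textbf{Step 3: the lower barrier ends high.}
Let $\bar h=\B^{-1}\sum_{j<\B}h_j$. The variable $1+\frac76\gamma-\bar h$ is nonnegative by \eqref{upper}, and its mean is at most $\frac52\gamma$ by \eqref{lower}. It exceeds $1/3$ whenever $\bar h<2/3$, so by Markov's inequality $\bar h\ge2/3$ with probability at least $1-15\gamma/2$. In that case
\[
l_\B=-\frac{\B}{2}+\frac{\B\bar h}{1+\gamma}\ge\Big(\frac{16}{27}-\frac12\Big)\B>\frac{\B}{11},
\]
and $C_\B\succ l_\B I$ by Step 1.\hfill$\square$

\subsection{Proof of Proposition \ref{counter}}

\textit{Proof}: Take the complete graph on $n=20\B$ nodes, with one covariate $X$ that equals $0$ on half of the nodes and $2$ on the rest. Let $Y=\f=X$, $\omega_0=2$ and $d=1$. Both assumptions hold, $\mathbf{H}_\omega$ consists of the constant signals, and $b=n$.

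Here $v_i=n^{-1/2}$ for every $i$, so $p_j$ is uniform and $C_{j+1}=C_j+h_j$ whichever node is kept. The weights $w_j=nh_j$ are therefore deterministic. The estimator is the constant signal equal to the weighted mean $\bar y\in[0,2]$ of the queried labels, and
\[
\|\hat\f-\f\|^2=\big(1+(\bar y-1)^2\big)\,b .
\]
With $t=10m$, the bound \eqref{orig} would give $(\bar y-1)^2=\mathcal{O}(1/\B)$ with probability greater than $4/5$.

(a) With one covariate, the score in \cite[equation (8)]{WY} reduces to a positive multiple of $\phi_i^2$, where $\phi$ is $X$ with the queried entries set to zero. So the algorithm keeps an unqueried node of value $2$ whenever one is among the candidates. At least $0.45n$ such nodes remain in every round. Each round therefore returns the label $2$ with probability at least $1-0.55^2>2/3$, and $\E\bar y\ge4/3$. Markov's inequality for $2-\bar y$ shows that $\bar y\ge7/6$ with probability at least $1/5$. This is a contradiction for large $\B$.

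(b) Both $u_j-C_j$ and $C_j-l_j$ are at least $\epsilon C_j/2$, so $h_j\ge\epsilon^2C_j/4$. The last label thus carries at least a fraction $\epsilon^2/5$ of the total weight. It equals $0$ or $2$ with equal probability, independently of the earlier labels. Hence $|\bar y-1|\ge\epsilon^2/5$ with probability at least $1/2$, which is again a contradiction for large $\B$.\hfill$\square$

\end{document}
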